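# The SNR Advantage of the Widely Linear Matched Filter: A Proof by Taking Real Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their study of complex-valued convolutional neural networks (CNNs), Wang et al. [1] showed that the widely linear matched filter (WLMF) has a strictly higher output signal-to-noise ratio (SNR) than the strictly linear matched filter (SLMF) for every nonzero input. Their proof solves for both filters and compares them through a partitioned inverse and a Schur complement. We prove the same theorem without computing either filter. Once the SLMF is scaled to have a real signal response, the imaginary part of its output is pure noise, and discarding that part is a widely linear operation. We also reprove the second theorem of [1], which identifies the noise impropriety that minimizes the gain, without differentiation. Neither proof assumes a particular noise distribution.

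## I. Introduction

A convolutional layer can be read as a bank of matched filters, each searching the data for one feature [2]. Wang et al. [1] carried this reading over to complex-valued CNNs, where a filter may act on both the data and their conjugate. Their account rests on the theorem that this extra freedom always raises the attainable SNR. The present note gives a direct explanation of that fact.

The classical matched filtering problem [3] concerns an observation

$$\mathbf r=\mathbf x+\mathbf v\in\mathbb C^{L},$$

where $\mathbf x$ is known and $\mathbf v$ is zero-mean noise with positive definite covariance $\mathbf R_v=E[\mathbf v\mathbf v^H]$. An SLMF is a weight vector that attains

$$\mathrm{SNR}_{\rm SLMF}\triangleq\max_{\mathbf f\ne\mathbf 0}\frac{|\mathbf f^H\mathbf x|^2}{E[|\mathbf f^H\mathbf v|^2]}. \tag{1}$$

Processing $\mathbf r^*$ alongside $\mathbf r$ is known to help in estimation [4] and in detection [5]. To prove that it strictly improves on (1), the authors of [1] derive the optimal widely linear filter and invert the augmented noise covariance blockwise. As in [4], they then rearrange the gain into a quadratic form in the inverse of a Schur complement. We know of no other published proof of the strict inequality in this generality.

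The operation we use instead, taking the real part of a linear filter output, is an old one. It gives the conventional coherent receiver for real-valued symbols, against which Chevalier and Pipon [6] measure widely linear receivers. Lang and Huemer [7] discuss it for the estimation of real parameters. They note that it is suboptimal in general and identify a case with proper noise in which it is optimal. Li et al. [8] split the output noise power of the Capon beamformer into its real and imaginary channels. Our contribution is the observation that this familiar suboptimal receiver already proves the whole theorem, so that the optimal one need not be analyzed.

Section II defines the WLMF, and Section III proves both theorems of [1]. Section IV works through an example, Section V draws a consequence for CNNs, and Section VI concludes.

## II. Widely Linear Matched Filter

A widely linear filter $\mathbf w=[\mathbf f_1^T,\mathbf f_2^T]^T\in\mathbb C^{2L}$ has the output

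$$\mathbf f_1^H\mathbf r+\mathbf f_2^H\mathbf r^*=\mathbf w^H\mathbf z+\mathbf w^H\mathbf q,$$

where $\mathbf z=[\mathbf x^T,\mathbf x^H]^T$ and $\mathbf q=[\mathbf v^T,\mathbf v^H]^T$. With $\mathbf C_v=E[\mathbf v\mathbf v^T]$, the augmented noise covariance is

$$\mathbf R_q=E[\mathbf q\mathbf q^H]=\begin{bmatrix}\mathbf R_v&\mathbf C_v\\ \mathbf C_v^*&\mathbf R_v^*\end{bmatrix}.$$

As in [1], where the WLMF is expressed through $\mathbf R_q^{-1}$, we take $\mathbf R_q$ to be invertible. Equivalently, every nonzero filter passes some noise:

$$E[|\mathbf w^H\mathbf q|^2]>0\quad\text{for all }\mathbf w\neq\mathbf 0. \tag{2}$$

A WLMF is a weight vector that attains

$$\mathrm{SNR}_{\rm WLMF}\triangleq\max_{\mathbf w\ne\mathbf 0}\frac{|\mathbf w^H\mathbf z|^2}{E[|\mathbf w^H\mathbf q|^2]}. \tag{3}$$

*Remark 1:* For a positive definite matrix $\mathbf M$, the Cauchy–Schwarz inequality gives $|\mathbf h^H\mathbf s|^2\le(\mathbf h^H\mathbf M\mathbf h)(\mathbf s^H\mathbf M^{-1}\mathbf s)$, with equality at $\mathbf h=\mathbf M^{-1}\mathbf s$. Hence

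$$\max_{\mathbf h\ne\mathbf 0}\frac{|\mathbf h^H\mathbf s|^2}{\mathbf h^H\mathbf M\mathbf h}=\mathbf s^H\mathbf M^{-1}\mathbf s. \tag{4}$$

The maxima (1) and (3) therefore exist. They equal $\mathbf x^H\mathbf R_v^{-1}\mathbf x$ and $\mathbf z^H\mathbf R_q^{-1}\mathbf z$, the two quantities compared in [1]. The proof of Theorem 1 uses only their existence.

## III. Performance Analysis of the WLMF

We begin with the main result.

***Theorem 1*** ([1, Theorem 1]): *If $\mathbf x\ne\mathbf 0$, then $\mathrm{SNR}_{\rm WLMF}>\mathrm{SNR}_{\rm SLMF}$.*

*Proof:* Since $\mathbf x\neq\mathbf 0$, the maximum in (1) is positive, so we may scale an SLMF $\mathbf f$ to have $\mathbf f^H\mathbf x=1$. Write its output as

$$\mathbf f^H\mathbf r=1+n_1+jn_2,$$

with $n_1$ and $n_2$ real. The real part $1+n_1$ and the imaginary part $n_2$ are the outputs of the nonzero widely linear filters

$$\frac12\begin{bmatrix}\mathbf f\\ \mathbf f^*\end{bmatrix}\qquad\text{and}\qquad\frac j2\begin{bmatrix}\mathbf f\\ -\mathbf f^*\end{bmatrix},$$

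so $E[n_1^2]$ and $E[n_2^2]$ are positive by (2). Using the first filter in (3) gives

$$\mathrm{SNR}_{\rm WLMF}\ \ge\ \frac1{E[n_1^2]}\ >\ \frac1{E[n_1^2]+E[n_2^2]}\ =\ \mathrm{SNR}_{\rm SLMF}.\qquad\square \tag{5}$$

For $\mathbf x=\mathbf 0$, both SNRs vanish.

***Corollary 1*** ([1, Corollary 1]): *If the noise is proper, that is, $\mathbf C_v=\mathbf 0$, then $\mathrm{SNR}_{\rm WLMF}=2\,\mathrm{SNR}_{\rm SLMF}$.*

*Proof:* The matrix $\mathbf R_q$ is block diagonal, so $\mathbf z^H\mathbf R_q^{-1}\mathbf z$ is the sum of the real number $\mathbf x^H\mathbf R_v^{-1}\mathbf x$ and its conjugate. $\square$

*Remark 2:* The proof in [1] expresses the gain $\mathrm{SNR}_\Delta\triangleq\mathrm{SNR}_{\rm WLMF}-\mathrm{SNR}_{\rm SLMF}$ as a positive definite form in the vector $\mathbf x^*-\mathbf C_v^*\mathbf R_v^{-1}\mathbf x$. Strict positivity then needs one more step, left implicit there: this vector must be nonzero whenever $\mathbf x$ is. No such step arises in (5), which also gives the quantitative bound

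$$\mathrm{SNR}_\Delta\ \ge\ \frac{E[n_2^2]}{E[n_1^2]}\;\mathrm{SNR}_{\rm SLMF}.$$

*Remark 3:* The argument also settles the case of singular $\mathbf R_q$. Assume only that $\mathbf R_v$ is invertible and $\mathbf x\ne\mathbf 0$. Read (3) as a supremum, with $0/0=0$ and $c/0=\infty$ for $c>0$. Then *the gain vanishes if and only if $n_2=0$ almost surely.*

Indeed, (5) still holds when $E[n_2^2]>0$. Suppose instead that $n_2=0$ almost surely, and put $S=\mathrm{SNR}_{\rm SLMF}$. Then $\mathbf f=\mathbf R_v^{-1}\mathbf x/S$, so $E[\mathbf v n_1]=\mathbf R_v\mathbf f=\mathbf x/S$. Stacking this identity on its conjugate gives $\mathbf z=S\,E[\mathbf q n_1]$. Since $E[n_1^2]=1/S$, the Cauchy–Schwarz inequality yields $|\mathbf w^H\mathbf z|^2\le S\,E[|\mathbf w^H\mathbf q|^2]$ for every $\mathbf w$. In particular, a real signal in real noise has zero gain, so (2) cannot simply be dropped from Theorem 1.

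We turn to the dependence of the gain on the impropriety of the noise. Consider second-order statistics of the form

$$\mathbf R_v=\mathbf Q\,\mathrm{diag}\{\lambda_i\}\,\mathbf Q^H,\qquad \mathbf C_v=\mathbf Q\,\mathrm{diag}\{\lambda_i\rho_i\}\,\mathbf Q^T, \tag{6}$$

with $\mathbf Q$ invertible, $\lambda_i>0$, and degrees of impropriety $0\le\rho_i\le1$. Let $G(\boldsymbol\rho)$ be the gain under (6), with $\mathbf x$, $\mathbf Q$ and the $\lambda_i$ held fixed. When some $\rho_i=1$, we define $G$ by its limit, which may be infinite.

In [1], the model (6) comes from the approximate uncorrelating transform [9]. There $\mathbf Q$ is the unitary Takagi factor of $\mathbf C_v$, and the $\lambda_i$ are the eigenvalues of the true covariance. For that choice, $G$ is the approximate gain $\mathrm{SNR}^{\rm ap}_\Delta$ of [1].

Put $\tilde{\mathbf x}=\mathbf Q^{-1}\mathbf x$, $a_i=|\Re\{\tilde x_i\}|$ and $b_i=|\Im\{\tilde x_i\}|$. The power difference coefficients of [1] are

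$$\epsilon_i=\frac{\Re\{\tilde x_i^2\}}{|\tilde x_i|^2}=\frac{a_i^2-b_i^2}{a_i^2+b_i^2},\qquad\text{so that}\qquad\sqrt{1-\epsilon_i^2}=\frac{2a_ib_i}{a_i^2+b_i^2}. \tag{7}$$

They are defined only when $\tilde x_i\ne0$, which we assume. A component with $\tilde x_i=0$ contributes nothing to the sum (9) below, and its $\rho_i$ is immaterial.

***Theorem 2*** ([1, Theorem 2]): *The gain $G$ attains its minimum over $[0,1]^L$ if and only if, for every $i$,*

$$\rho_i=\begin{cases}0,&\epsilon_i\le0,\\[1mm] \dfrac{1-\sqrt{1-\epsilon_i^2}}{\epsilon_i},&\epsilon_i>0.\end{cases} \tag{8}$$

*The minimum equals*

$$\sum_{i:\,\epsilon_i\le0}\frac{|\tilde x_i|^2}{\lambda_i}+\sum_{i:\,\epsilon_i>0}\frac{|\tilde x_i|^2}{\lambda_i}\sqrt{1-\epsilon_i^2}.$$

*Proof:* First let all $\rho_i<1$. The strictly linear outputs are the linear combinations of the $L$ entries of $\mathbf Q^{-1}\mathbf r$. The widely linear outputs are the complex linear combinations of their $2L$ real and imaginary parts.

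By (6), the noise $\mathbf Q^{-1}\mathbf v$ has covariance $\mathrm{diag}\{\lambda_i\}$ and complementary covariance $\mathrm{diag}\{\lambda_i\rho_i\}$. Both are real and diagonal, so its $2L$ real and imaginary parts are uncorrelated, with variances $\lambda_i(1+\rho_i)/2$ and $\lambda_i(1-\rho_i)/2$, respectively. Applying (4) twice, each time with a diagonal $\mathbf M$, gives

$$G=\sum_{i=1}^L\frac1{\lambda_i}\left(\frac{2a_i^2}{1+\rho_i}+\frac{2b_i^2}{1-\rho_i}-a_i^2-b_i^2\right)=\sum_{i=1}^L\frac1{\lambda_i}\left(a_i^2t_i+\frac{b_i^2}{t_i}\right), \tag{9}$$

where $t_i=(1-\rho_i)/(1+\rho_i)$. The map $\rho_i\mapsto t_i$ is a bijection of $[0,1]$ and is its own inverse. At $t_i=0$, the limit of the $i$th term is $\infty$ if $b_i>0$ and $0$ if $b_i=0$. Each term can be minimized separately, so we drop the index.

*Case 1):* $\epsilon\le0$, so that $b\ge a$ and $b>0$. Then

$$a^2t+b^2/t=a^2+b^2+(1-t)(b^2/t-a^2).$$

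The last product is positive for $t<1$. The minimum is therefore $a^2+b^2$, attained only at $t=1$, that is, at $\rho=0$.

*Case 2):* $\epsilon>0$, so that $a>b$. Then

$$a^2t+b^2/t=2ab+(at-b)^2/t.$$

The minimum is $2ab$, attained only at $t=b/a$, that is, at $\rho=(a-b)/(a+b)$. This includes $b=0$, where the expression is $a^2t$.

By (7), these are the minimizers in (8) and the stated minimum values. $\square$

*Remark 4:* The bracket in (9) equals $|\tilde x_i|^2(1+\rho_i^2-2\epsilon_i\rho_i)/(1-\rho_i^2)$, in agreement with the expression that [1] minimizes by differentiation. Its divergence as $\rho_i\to1$, noted in [1, Remark 4], occurs exactly when $\epsilon_i<1$. In Case 2, the least favorable noise divides its power between the two channels in the ratio $a:b$ of the signal amplitudes. This allocation is familiar from minimax matched filtering [10], [11].

*Remark 5:* The proof does not need $\mathbf Q$ to be unitary. The strong uncorrelating transform [12] puts any noise with invertible $\mathbf R_v$ exactly in the form (6), with all $\lambda_i=1$. In those coordinates, (9) and Theorem 2 describe the true gain, with no approximation.

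## IV. Example of the SNR Advantage

Take $L=1$, $x=2+j$, $E[|v|^2]=1$ and $E[v^2]=\rho\in[0,1)$. The scaled SLMF output is $r/x$, so $n_1=(2\Re\{v\}+\Im\{v\})/5$ and $E[n_1^2]=(5+3\rho)/50$. The chain (5) reads

$$\frac8{1+\rho}+\frac2{1-\rho}\ \ge\ \frac{50}{5+3\rho}\ >\ 5.$$

At $\rho=0$, the three values are $10$, $10$ and $5$, in line with Corollary 1. Since $\epsilon=3/5$, Theorem 2 places the smallest gain at $\rho=1/3$. The three values there are $9$, $25/3$ and $5$, and the gain is $2ab=4$.

## V. Interpretation for Complex-valued CNNs

The networks in [1] apply their activation separately to the real and imaginary parts of each convolution output. Suppose that a strictly linear kernel is an SLMF, scaled as in Theorem 1. The real branch of the activation then receives $1+n_1$, whose SNR already exceeds $\mathrm{SNR}_{\rm SLMF}$.

For proper noise, $E[(n_1+jn_2)^2]=0$ forces $E[n_1^2]=E[n_2^2]$. By Corollary 1, this branch then attains $\mathrm{SNR}_{\rm WLMF}$ itself. A split activation thus makes the factor of two available to a strictly linear kernel with the right phase, and widely linear kernels can raise the SNR further only when the noise is improper.

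## VI. Conclusion

The strict SNR advantage of the WLMF follows from a single comparison: the real part of a suitably scaled SLMF output keeps all of the signal and only part of the noise. This argument needs no partitioned inverse, Schur complement or formula for the WLMF. Separating real and imaginary channels likewise reduces the lower bound on the gain to the minimization of $a^2t+b^2/t$ over $[0,1]$.
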